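# Leontief Exchange Equilibria Are PPAD-Hard to Approximate within Every Constant Factor, Given PCP for PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exchange markets with Leontief utilities, and ask for prices and a feasible allocation that give every trader a $1/\alpha$ fraction of the best utility she can afford. For every constant $\alpha$, we reduce to this problem the task of satisfying almost all gates of a Pure-Circuit instance. By the PCP theorem for PPAD, proved in a recent preprint, the problem is therefore PPAD-hard for every constant $\alpha$. This holds even when 99% of each good is owned in equal shares, although the market with entirely equal shares is a Fisher market and is solved by a concave program. From the same PCP theorem we derive analogous results for CES utilities of small enough elasticity and for the core.

## 1 Introduction

In 1959, Eisenberg and Gale [17] showed that a market of buyers with fixed incomes and linear utilities behaves as if it maximized a single concave function. Eisenberg [16] extended this principle to homogeneous utilities. Codenotti and Varadarajan [8] used it to obtain a polynomial time algorithm for *Leontief utilities*, which describe goods consumed in fixed proportions, and they asked how much further the approach can be taken.

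As long as incomes are fixed, that is, in *Fisher's model*, the question has a good answer. For arbitrary concave utilities, the same program yields prices at which every buyer gets at least half of the best utility she can afford [20]. This is so even though exact equilibria of such markets are PPAD-hard to find [4].

General equilibrium theory is mainly concerned with the *exchange model*, where the income of a trader is the value of the goods she owns. Here exact equilibria are PPAD-hard to find already for Leontief utilities [7]. The example of Fisher's model shows that such a result leaves room for a constant factor approximation.

In this paper we rule out this possibility, assuming that PPAD is intractable and using the PCP theorem for PPAD [25]. *For every constant $\alpha$, it is PPAD-hard to find prices and a feasible allocation in a Leontief exchange market such that every trader gets a $1/\alpha$ fraction of her optimal utility* (Theorem 1). The markets we construct have exact equilibria, and all but an arbitrarily small constant fraction of each good is owned in equal shares. The reduction itself is unconditional. The PCP theorem enters only as the statement that its source problem is hard.

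The usual reductions store the value of a gate in the price of a good, and this does not work when $\alpha$ is large. In a Leontief market, the sum of two $\alpha$-approximate price vectors is $2\alpha$-approximate, so a solution may superpose many conflicting assignments. A solution may also put most of the total value on goods that are hardly demanded. Our proof deals with these difficulties in three steps:

1. We choose the goods so that feasibility bounds the Euclidean norm of the utilities. At an $\alpha$-approximate equilibrium, the flow of money is then a Markov chain that transmits only $O(\log \alpha)$ units of information per step.
2. We index the traders by prediction tables, and give each good to traders whose tables run an online learning algorithm. The learners recover the averages that the flow of money really carries, however much else has been priced along with them. This yields a random vector that is a fixed point "on average".
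3. We run the circuit at many widely separated speeds, and show that a chain with little information must contain a true approximate fixed point at one of them.

Section 2 reviews the model and earlier work. Section 3 proves the main theorem. Section 4 extends it to CES utilities, to the core, and, under a stronger complexity assumption, to a factor that grows with the market.

## 2 Background and some history

An exchange market has $m$ traders and $n$ divisible goods, with one unit of each good. Trader $v$ has a utility function $u_v$ and an endowment $w_v=(w_{gv})_g\ge 0$, where $\sum_v w_{gv}=1$ for every good $g$. At prices $\pi$ she can afford the baskets $y\geq 0$ with $\pi^Ty\le\pi^Tw_v$. An equilibrium exists when the endowments are positive and the utilities are continuous, concave and nonsatiated [1]. If the endowments are proportional to each other, the market is a Fisher market.

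Approximate equilibria in which traders accept a fraction of their optimal utility were studied by Deng, Papadimitriou and Safra [14]. In the exchange model, arbitrarily good approximations can be computed under weak gross substitutability [6], and for CES utilities with elasticity of substitution at least $1/2$ [5].

On the negative side, Leontief exchange markets encode two player games [7]. They have no fully polynomial approximation scheme unless PPAD is tractable [23], and their exact equilibria are FIXP-hard [19]. For CES utilities with elasticity below $1/2$, inverse polynomial accuracy is PPAD-hard [3].

Hardness at constant accuracy is known for separable piecewise linear concave utilities. With optimal baskets, it is hard to clear the market within an error below $1/11$ [12], a bound raised to $1/3$ in [29]. With $(1-\delta)$-optimal baskets, hardness for some small $\delta>0$ follows from PCP for PPAD [13]. That statement was conjectured in [2] and proved in the preprint [25]. All of these hardness results concern factors close to one.

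Several ideas in our proof come from elsewhere. Claim 3 is a relative of the Donsker–Varadhan formula for the principal eigenvalue [15]. The learner uses the approximate exponentiated gradient update of Kivinen and Warmuth [24] to track the averages of an unknown distribution, as in [21]. Online prediction has been linked to PPAD before, through calibration [22]. The labels of Section 3.5 are built by an increment argument like those behind weak regularity [18] and correlation rounding [26]. The use of a few random coordinates of a long tuple is borrowed from parallel repetition [27].

## 3 Main Results

### 3.1 Preliminaries

An *$\alpha$-approximate equilibrium* consists of a nonzero price vector $\pi\ge0$ and baskets $x_v\ge 0$ such that:

1. $\sum_v x_{gv}\le1$ for every good $g$;
2. $\alpha\, u_v(x_v)\ge u_v(y)$ for every trader $v$ and every basket $y$ that she can afford.

We do not require that $x_v$ be affordable or that priced goods be sold out. Our lower bounds therefore also hold when these requirements are added.

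A Leontief trader has a nonzero vector $a_v=(a_{gv})_g\ge0$ and the utility $u_v(x)=\min_{g:a_{gv}>0}x_g/a_{gv}$. Her optimal utility is $\beta_v=\pi^Tw_v/\pi^Ta_v$. At an $\alpha$-approximate equilibrium we have $x_v\ge\beta_va_v/\alpha$, and hence

$$\sum_v a_{gv}\beta_v\le\alpha\qquad\text{for every good } g. \tag{1}$$

A *Pure-Circuit* instance [11] has $N$ nodes, which take values in $\{0,1,\bot\}$, and two kinds of gates.

- A NAND gate has two inputs and one output. The output must be 0 if both inputs are 1, and must be 1 if some input is 0.
- A PURIFY gate has one input and two outputs. Some output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

We assume that each node is an output of exactly one gate and an input of exactly one gate. The problem *$\delta$-Pure-Circuit* asks for an assignment satisfying a $1-\delta$ fraction of the gates.

**PCP theorem for PPAD** ([25], in the equivalent form given by [13, Theorem 2.2]). *There is a constant $\delta>0$ for which $\delta$-Pure-Circuit is PPAD-hard.*

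**Theorem 1.** *Fix rationals $\alpha\ge1$ and $\gamma,\delta\in(0,1)$. Then $\delta$-Pure-Circuit reduces in polynomial time to finding an $\alpha$-approximate equilibrium of a Leontief exchange market in which $a_{gv}>0$ and $w_{gv}\ge(1-\gamma)/m$ for all $g$ and $v$. Given the PCP theorem for PPAD, the latter problem is PPAD-hard.*

We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy, both with natural logarithms, and $\mathrm{TV}$ for total variation distance. We freely use the chain rule, data processing, convexity of $\mathrm{KL}$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [9]. We also need two facts about product distributions.

- *Superadditivity.* The relative entropy from a product distribution is at least the sum of the relative entropies of the marginals. In particular, $\sum_t I(Z_t;Y)\le I(Z_1,\dots,Z_r;Y)$ when the $Z_t$ are independent.
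- *Maximal correlation* [28]. Call a pair $(Y,Z)$ *$\rho$-correlated* if $\operatorname{Var}\mathbb E[f(Y)\mid Z]\le\rho\operatorname{Var}f(Y)$ for all $f$. This property is symmetric in $Y$ and $Z$. If independent pairs $(Y_t,Z_t)$ have it, then so does the pair of vectors $((Y_t)_t,(Z_t)_t)$.

Finally we fix some constants, which depend only on $\alpha,\gamma,\delta$. Let $\alpha_0=2\alpha/\gamma$, $C=\lceil2\ln(2\alpha_0)\rceil$ and $\delta_0=\delta/32$. Let $K$ be the least integer with $(\delta_0/4)\ln(K\delta_0^2/32)>8C+5$. Put

$$\eta_1=(\delta_0/32)^2,\qquad \eta_{k+1}=\big(\eta_k/(33K)\big)^2,\qquad \varepsilon=\eta_K/(3K),\qquad \xi=1/\lceil 96/\varepsilon\rceil^{2},$$

$$M=(4C+4)/\xi^3,\qquad d=2^M,\qquad H=4(C+M)/\xi,\qquad r=H+H(C+M)/\xi^2 .$$

### 3.2 Random Fixed Points

Given a Pure-Circuit instance, we define $F:[0,1]^N\to[0,1]^N$. Let $\operatorname{cl}$ denote truncation to $[0,1]$.

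- For a NAND gate with inputs $i,i'$ and output $j$, let $F_j(x)=\operatorname{cl}(2-3\min(x_i,x_{i'}))$.
- For a PURIFY gate with input $i$ and outputs $j,j'$, let $F_j(x)=\operatorname{cl}(4x_i-1)$ and $F_{j'}(x)=\operatorname{cl}(4x_i-2)$.

We use the normalized inner product $\langle x,y\rangle=\frac1N\sum_jx_jy_j$ and its norm. Call $x$ *accurate* if $\|F(x)-x\|^2\le\delta_0$.

Read values at most $1/4$ as 0, values at least $3/4$ as 1, and all others as $\bot$. A gate is then satisfied whenever $|F_j(x)-x_j|\le1/4$ at its outputs. For an accurate $x$ this fails at no more than $\delta N/2$ nodes, and there are at least $N/2$ gates. So an accurate vector solves $\delta$-Pure-Circuit.

Take $K$ disjoint copies of the circuit, with node set $V$. Write $x\in[0,1]^V$ as $(x^1,\dots,x^K)$, and let $F$ act on each copy. Every $F_j$ has at most two arguments, and every node is an argument at most twice. Complete this bipartite graph to a 2-regular multigraph and split it into two perfect matchings. We obtain permutations $\sigma_2,\sigma_3$ of $V$ with

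$$F_j(x)=\varphi_j(x_{\sigma_2(j)},x_{\sigma_3(j)}),$$

where $\varphi_j$ is 4-Lipschitz in each argument. In particular, $x\mapsto F(x)-x$ is 9-Lipschitz. Let $\sigma_1$ be the identity.

We run copy $k$ at speed $\eta_k$. For a node $j$ of that copy, define

$$\Psi_j(x)=x_j+\eta_k(F_j(x)-x_j),\qquad G_j(x_1,x_2,x_3)=x_1+3\eta_k(\varphi_j(x_2,x_3)-x_1).$$

Since $\eta_k\le 1/12$, the function $G_j$ maps $[0,1]^3$ to $[0,1]$ and is 1-Lipschitz in each argument.

A *random fixed point* consists of a finite set $\Lambda$, a map $X:\Lambda\to[0,1]^V$, and a random pair $(\ell^-,\ell)\in\Lambda^2$, such that

- (a) $I(\ell^-;\ell)\le8C+4$;
- (b) the laws of $\ell^-$ and $\ell$ are within $\varepsilon$ in total variation;
- (c) $\frac1{|V|}\sum_j\mathbb E\,\big|X_j(\ell)-\mathbb E[\Psi_j(X(\ell^-))\mid\ell]\big|\le\varepsilon$.

**Claim 2.** *In a random fixed point, $X^k(\lambda)$ is accurate for some $k$ and some $\lambda\in\Lambda$.*

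*Proof.* Suppose not. Write $x_k=X^k(\ell)$ and $D_k=F(x_k)-x_k$, and define $x_k^-$ and $D_k^-$ from $\ell^-$ in the same way. Let

$$R_k=x_k-\mathbb E[x_k^-+\eta_kD_k^-\mid\ell].$$

By (c), the average of $\mathbb E|R_{kj}|$ over the $N$ coordinates $j$ is at most $K\varepsilon$. Together with (b), this gives

$$\mathbb E\|x_k-x_k^-\|^2=\mathbb E\|x_k^-\|^2-\mathbb E\|x_k\|^2+2\,\mathbb E\langle x_k,R_k+\eta_kD_k^-\rangle\le\varepsilon+2K\varepsilon+2\eta_k\le3\eta_k .$$

Hence

$$\mathbb E\|D_k-D_k^-\|\le16\sqrt{\eta_k}. \tag{2}$$

We next show that displacements at different speeds are nearly orthogonal. Let $k<k'$, fix coordinates $j,j'$, and put $Z=D_{k'j'}$ and $Z^-=D^-_{k'j'}$. Since $Z$ is a function of $\ell$,

$$\eta_k\,\mathbb E[D^-_{kj}Z]=\big(\mathbb E[x_{kj}Z]-\mathbb E[x^-_{kj}Z^-]\big)+\mathbb E[x^-_{kj}(Z^--Z)]-\mathbb E[R_{kj}Z].$$

Therefore $\eta_k|\mathbb E[D^-_{kj}Z^-]|\le2\varepsilon+2\,\mathbb E|Z-Z^-|+\mathbb E|R_{kj}|$. By (2), the average of the right side over $j,j'$ is at most $33\sqrt{\eta_{k'}}\le\eta_k/K$. So the average of $|\mathbb E[D^-_{kj}D^-_{k'j'}]|$ is at most $1/K$.

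Consider $S=\frac1K\sum_k\langle D_k,D_k^-\rangle$, which lies in $[-1,1]$. No vector is accurate, so (2) gives $\mathbb ES\ge\delta_0-16\sqrt{\eta_1}=\delta_0/2$. Thus the event $S\ge\delta_0/4$ has probability at least $\delta_0/4$.

If instead $\ell^-$ and $\ell$ are drawn independently from their laws, then $\mathbb ES^2$ is the average of $\mathbb E[D_{kj}D_{k'j'}]\,\mathbb E[D^-_{kj}D^-_{k'j'}]$ over $k,k',j,j'$. This is at most $2/K$, so the same event has probability at most $32/(K\delta_0^2)$. By data processing,

$$I(\ell^-;\ell)\ge(\delta_0/4)\ln(K\delta_0^2/32)-\ln2>8C+4,$$

which contradicts (a). □

### 3.3 Constructing the Market

We build a market $\mathcal M$ whose approximate equilibria yield random fixed points. Its coefficients and endowments will be made positive in Section 3.6.

**Sectors.** A *sector* is an $r\times d$ matrix $B$ with entries in $V$. A *slot* is a pair $z=(p,e)$ with $1\le p\le d$ and $e\in\{1,2,3\}$. In row $t$ it points to the node $B[t,z]=\sigma_e(B_{tp})$. A *selector* is a sequence $c=(c_1,\dots,c_r)$ of slots. It picks the list of nodes $B[c]=(B[t,c_t])_t\in V^r$.

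**Tables.** Let $\Gamma=\{0,\xi,2\xi,\dots,1\}$. A *label* is a binary string of length at most $M$. A *message* is a pair $\mu=(f,\tilde x)$, where $f\in\{0,1\}$ is a flag and $\tilde x$ maps labels to $\Gamma$. A *query* of depth $h\le H$ is a tuple

$$q=(t_1,\dots,t_h;\ \mu_1,\dots,\mu_{h-1};\ \lambda),$$

where the $t_i$ are distinct rows, the $\mu_i=(f_i,\tilde x_i)$ are messages, and $\lambda$ is a label of length $f_1+\dots+f_{h-1}$. A *table* $\theta$ maps queries to $\Gamma$.

Informally, a table predicts the value of the node in row $t_h$ after being told the values in the earlier rows. Several assignments may be present at once, and the label says which one is meant.

**Traders and goods.** A *type* is a pair $\tau=(c,\theta)$ of a selector and a table. Let $T$ be the set of types, whose size is a constant, and let $Q=2|T|$. A *recipe* is a vector $a\in\{1/Q,2/Q,\dots,1\}^T$ with $\sum_\tau a_\tau^2\le1$. We write $\bar a$ for the probability distribution on $T$ proportional to $a_\tau^2$.

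There is a trader $v=(B,\tau)$ for every sector and type, and a good $g=(B,a)$ for every sector and recipe. We set $a_{gv}=a_\tau$ if $g$ and $v$ are in the same sector, and $a_{gv}=0$ otherwise.

**The learner.** Given a recipe $a$, a query $q$ as above, and slots $z_1,\dots,z_h$, we define a number $L(a,q,z_1,\dots,z_h)\in[0,1]$. The learner maintains a distribution $W$ on triples $(c,\theta,\kappa)$, where $\kappa$ is a label. Initially $(c,\theta)$ has law $\bar a$ and $\kappa$ is empty. Round $i=1,2,\dots$ consists of four steps.

1. Condition $W$ on $c_{t_i}=z_i$.
2. Let $Y(c,\theta,\kappa)=\theta(t_1,\dots,t_i;\mu_1,\dots,\mu_{i-1};\kappa)$, and predict $\hat x=\mathbb E_WY$.
3. Let $\tilde x$ be the value of $\tilde x_i$ at the prefix of $\lambda$ of length $f_1+\dots+f_{i-1}$. Multiply $W$ by $1+\frac12(\tilde x-\hat x)(Y-\hat x)$.
4. If $f_i=1$, append a uniformly random bit to $\kappa$.

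The value of $L$ is the prediction of round $h$, where the learner stops. The multiplier in step 3 has mean 1 and is at least $1/2$. Since $\bar a$ has full support and the rows are distinct, step 1 is always defined.

**Endowments.** For a good $g=(B,a)$ and a selector $c$, we define a table $\theta_{g,c}$. Given a query $q$ of depth $h$, let $c_{t_h}=(p,e)$ and $b=B_{t_hp}$, and compute

$$\hat x^{(e')}=L\big(a,q,c_{t_1},\dots,c_{t_{h-1}},(p,e')\big),\qquad e'=1,2,3.$$

The entry $\theta_{g,c}(q)$ is $G_b(\hat x^{(1)},\hat x^{(2)},\hat x^{(3)})$ if $e=1$, and $\hat x^{(e)}$ otherwise, rounded down to $\Gamma$ in both cases.

The owners of a good $g^-=(B^-,a^-)$ are defined by an experiment. Draw independent uniform selectors $c^-$ and $c$. Draw a uniform sector $B$ subject to $B[c]=B^-[c^-]$. Then $w_{g^-v}$ is the probability that $v=(B,c,\theta_{g^-,c^-})$.

There are $|V|^{rd}$ sectors, and everything within a sector has constant size. So $\mathcal M$ has rational data and can be written down in polynomial time.

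### 3.4 Following the Money

In this subsection and the next, $\pi$ is a price vector for $\mathcal M$ such that

$$\pi^Ta_v>0\ \text{ for all } v,\qquad\qquad \sum_va_{gv}\beta_v\le\alpha_0\ \text{ for all } g. \tag{3}$$

Consider a coin that moves from a good $g$ to a trader $v$ with probability $w_{gv}$, and from $v$ to a good $g$ with probability $\pi_ga_{gv}/\pi^Ta_v$. Fix a stationary distribution of the resulting chain on goods, and draw one step

$$g^-=(B^-,a^-)\ \longrightarrow\ v=(B,c,\theta)\ \longrightarrow\ g=(B,a),$$

using the experiment above for the first move. Let $U=(g^-,c^-)$ and $A=B^-[c^-]=B[c]$. By construction, $U$ and $(B,c)$ are independent given $A$, and $U$ and $g$ are independent given $v$.

The move from $B^-$ to $B$ depends neither on the recipe nor on the prices. It preserves the uniform distribution, because the $\sigma_e$ are permutations. It is also irreducible, because one step can overwrite all columns but the first, and the next step can keep only the second. Hence $B^-$ is uniform, and both pairs $(B^-,c^-)$ and $(B,c)$ are uniform.

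**Claim 3.** $I(v;g\mid B)\le C$ *and* $\mathbb E\,\mathrm{KL}\big(\mathrm{law}(c,\theta\mid g)\,\|\,\bar a\big)\le C$.

*Proof.* Fix a sector, and let $\beta\in\mathbb R^T$ list the optimal utilities of its traders. If $\beta\ne0$, round each coordinate of $\beta/(2\|\beta\|_2)$ up to a positive multiple of $1/Q$, where $\|\cdot\|_2$ is the usual Euclidean norm. The result has norm at most $1/2+\sqrt{|T|}/Q\le1$, so it is a recipe. Applying (3) to the corresponding good gives $\|\beta\|_2\le2\alpha_0$.

Let $P$ denote probabilities in our experiment. A good of positive probability has a positive price, and so a trader of positive probability has a positive income. By Bayes' rule,

$$\frac{P(v\mid g)}{a_{gv}\beta_v}=\frac{P(v)}{\pi^Tw_v}\cdot\frac{\pi_g}{P(g)}.$$

Stationarity gives $P(v)=\sum_gP(g)w_{gv}$, while $\pi^Tw_v=\sum_g\pi_gw_{gv}$. By the log-sum inequality,

$$\mathbb E\ln\frac{P(v)}{\pi^Tw_v}\le\mathbb E\ln\frac{P(g)}{\pi_g}.$$

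Hence $\mathbb E\ln\frac{P(v\mid g)}{a_{gv}\beta_v}\le0$. Doubling this inequality, we get

$$\mathbb E\ln\frac{P(v\mid g)}{a_{gv}^2}+\mathbb E\ln\frac{P(v\mid g)}{P(v\mid B)}\le\mathbb E\ln\frac{\beta_v^2}{P(v\mid B)}\le\ln(4\alpha_0^2)\le C,$$

where the second step is Jensen's inequality. The first term on the left is at least the expected relative entropy in the claim, since $\bar a_\tau\ge a_\tau^2$. The second term is $I(v;g\mid B)$. Both are nonnegative. □

### 3.5 Reading the Tables

Draw distinct rows $t_1,\dots,t_H$ uniformly at random, independently of the coin. A *view* of depth $h$ consists of a good, $h$ distinct rows and $h$ slots. The coin has an arriving view and a departing view,

$$\omega_h=(g;\,t_1,\dots,t_h;\,c_{t_1},\dots,c_{t_h}),\qquad\omega_h^-=(g^-;\,t_1,\dots,t_h;\,c^-_{t_1},\dots,c^-_{t_h}).$$

A view determines a sequence of rows and nodes. Both views above determine the same sequence,

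$$s_h=(t_1,A_{t_1},\dots,t_h,A_{t_h}).$$

**Claim 4.** *The laws of $\omega_h$ and $\omega_h^-$ are within $\xi$ in total variation.*

*Proof.* The goods and rows have the same law in both views. In $\omega_h^-$, the slots are uniform and independent of the good and the rows. Since $c$ is uniform and independent of $B$,

$$\mathbb E\,\mathrm{KL}(\mathrm{law}(c\mid g)\,\|\,\text{uniform})=I(c;g\mid B)\le C.$$

The row $t_i$ is uniform among more than $r-H$ unused rows. By the chain rule and superadditivity, the law of $c_{t_i}$ given $(\omega_{i-1},t_i)$ has expected relative entropy at most $C/(r-H)$ from the uniform law. Summing over $i\le h$ gives at most $CH/(r-H)\le\xi^2$. Pinsker's inequality finishes the proof. □

We now choose the queries to be asked. By induction on $h$, we define a message $\mu_h=(f_h,\tilde x_h)$ as a function of $s_h$, and we assign a label of length $f_1+\dots+f_h$ to every view of depth $h$. We write $\ell_h$ and $\ell_h^-$ for the labels of $\omega_h$ and $\omega_h^-$. At depth 0 all labels are empty. For $h\geq 1$, let

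$$Y_h=\theta(t_1,\dots,t_h;\mu_1,\dots,\mu_{h-1};\ell^-_{h-1}),\qquad y_h=\mathbb E[Y_h\mid\omega_h],\qquad x_h=\mathbb E[Y_h\mid s_h,\ell_{h-1}].$$

Conditional expectations on null events are set to 0, so that $y_h$ and $x_h$ are functions defined on all views. The inductive step is as follows.

- The map $\tilde x_h$ sends $\lambda$ to $\mathbb E[Y_h\mid s_h,\ell_{h-1}=\lambda]$, rounded down to $\Gamma$.
- We set $f_h=1$ exactly when $\mathbb E[\,|y_h-x_h|\mid s_h]>\xi$ and $f_1+\dots+f_{h-1}<M$.
- A view inherits the label of its truncation to depth $h-1$. If $f_h=1$, we append a bit that tells whether $y_h>x_h$ at this view.

Note that $Y_h$ and $\ell_h^-$ are functions of $U$ and the rows.

**Claim 5.** *For every $h$, the quantity $J_h=I(\ell_h;U\mid s_h)$ is at most $2C+1$.*

*Proof.* Let $z=(c_{t_1},\dots,c_{t_h})$. Given $B$ and $s_h$, the slots $z$ are independent of the other slots of $c$, hence of $A$, and hence of $U$. The label $\ell_h$ is a function of $g$, $z$ and the rows. Therefore

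$$I(\ell_h;U\mid B,s_h)\le I(g;U\mid B,s_h,z)\le I(g;U,c\mid B)=I(g;v\mid B)\le C. \tag{4}$$

It remains to remove the conditioning on $B$. Let $P_0$, $P_1$ and $P_2$ be the conditional laws of $\ell_h$ given $s_h$, given $(s_h,U)$, and given $(s_h,B)$, respectively. Let

$$P_3=\mathbb E[P_2\mid s_h,U]=\mathbb E[P_2\mid s_h,A].$$

By convexity and (4), $\mathbb E\,\mathrm{KL}(P_1\|P_3)\le C$.

Fix $s_h$. The pairs (row $t$ of $B$, $A_t$) are independent. In the rows listed in $s_h$, the node $A_t$ is constant. In any other row, the conditional mean of a function $\psi(A_t)$ given the row is an average of $d$ independent terms, each of variance at most $\operatorname{Var}\psi(A_t)$. So every pair is $1/d$-correlated, and the same holds for $(B,A)$.

Each $P_2(\lambda)$ lies in $[0,1]$ and has mean $P_0(\lambda)$. Hence $P_3(\lambda)$ has mean $P_0(\lambda)$ and variance at most $P_0(\lambda)/d$. At most $2^M=d$ labels can occur for a given $s_h$, so

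$$\mathbb E\sum_\lambda \frac{P_3(\lambda)^2}{P_0(\lambda)}\le2 .$$

Finally, Jensen's inequality gives

$$\mathrm{KL}(P_1\|P_0)=2\,\mathrm{KL}(P_1\|P_3)+\sum_\lambda P_1\ln\frac{P_3^2}{P_0P_1}\le2\,\mathrm{KL}(P_1\|P_3)+\ln\sum_\lambda\frac{P_3^2}{P_0}.$$

Taking expectations, we obtain $J_h\le2C+\ln2$. □

The next claim says that the label of a view nearly determines the average of the tables arriving there.

**Claim 6.** $\frac1H\sum_{h=1}^H\mathbb E|y_h-x_h|\le3\xi$.

*Proof.* Given $s_{h-1}$, the row $t_h$ is independent of $(\ell_{h-1},U)$. Also, $A_{t_h}$ is a function of $U$ and $t_h$. The chain rule therefore gives

$$J_h=J_{h-1}-I(\ell_{h-1};A_{t_h}\mid s_{h-1},t_h)+I(\ell_h;U\mid s_h,\ell_{h-1}).$$

The nodes in the unused rows are independent. By superadditivity, the subtracted term is at most $M/(r-H)$.

To bound the last term, fix $s_h$ with $f_h=1$, fix $\ell_{h-1}$, and let $b$ be the appended bit. Under this conditioning $x_h$ is the mean of $y_h$, so

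$$\operatorname{Cov}(b,Y_h)=\mathbb E[b\,(y_h-x_h)]=\tfrac12\,\mathbb E|y_h-x_h|.$$

Since $bY_h\in[0,1]$, Pinsker's inequality shows that the conditional mutual information of $b$ and $Y_h$ is at least $\frac12(\mathbb E|y_h-x_h|)^2$. Averaging over $\ell_{h-1}$ and $s_h$, we find that the last term is at least $\frac12\xi^2\,P(f_h=1)$.

Now sum over $h$. We have $J_0=0$, $J_H\le2C+1$ and $HM/(r-H)\le1$. So the expected number of flags is at most $(4C+4)/\xi^2=M\xi$, and the number of flags reaches $M$ with probability at most $\xi$. By the definition of $f_h$,

$$\mathbb E|y_h-x_h|\le\xi+P(f_h=1)+\xi .$$

The average of $P(f_h=1)$ over $h$ is at most $M/H\le\xi$. □

For a view $\omega$ of depth $h$, let $\hat x_h(\omega)$ be the value of $L$ on the recipe, rows, messages and slots of $\omega$, with the label of its truncation to depth $h-1$. When no view is specified, $\hat x_h$, $x_h$ and $y_h$ are evaluated at $\omega_h$.

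**Claim 7.** *There is an $h\le H$ with $\mathbb E|\hat x_h-x_h|\le6\sqrt\xi$.*

*Proof.* Run the learner for $H$ full rounds along $\omega_H$. Its prediction in round $h$ is $\hat x_h$, and its distribution $W_h$ after that round is a function of $\omega_h$. Consider the potential

$$\Phi_h=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(c,\theta,\ell_h^-\mid\omega_h)\,\|\,W_h\big)\ge0.$$

By Claim 3, $\Phi_0\le C$. We follow the potential through round $h$.

In step 1, both distributions are conditioned on the value of $c_{t_h}$, which is drawn from the first of them. By the chain rule, the potential does not increase. After this step, the mean of $Y$ under the first distribution is $y_h$.

In step 3 we have $\tilde x=\tilde x_h(\ell_{h-1})$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we see that the relative entropy falls by at least

$$\tfrac12(\tilde x-\hat x_h)(y_h-\hat x_h)-\tfrac14(\tilde x-\hat x_h)^2=\tfrac14\big[(y_h-\hat x_h)^2-(y_h-\tilde x)^2\big].$$

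Step 4 raises the relative entropy by at most $\ln2$, and it is executed at most $M$ times.

We have $(y_h-\tilde x)^2\le|y_h-x_h|+\xi$. Summing over $h$ and using Claim 6,

$$\sum_h\mathbb E(y_h-\hat x_h)^2\le4(C+M)+4\xi H=5\xi H.$$

So the average over $h$ of $\mathbb E|\hat x_h-x_h|$ is at most $\sqrt{5\xi}+3\xi\le6\sqrt\xi$. □

For a depth $h$ and a value of $\varsigma=(s_{h-1},t_h)$, define a map $X$ from labels to $[0,1]^V$ by

$$X_j(\lambda)=\mathbb E[Y_h\mid\varsigma,\ A_{t_h}=j,\ \ell_{h-1}=\lambda]. \tag{5}$$

**Claim 8.** *For some $h$ and $\varsigma$, the map $X$ and the law of $(\ell^-_{h-1},\ell_{h-1})$ given $\varsigma$ form a random fixed point.*

*Proof.* Take $h$ from Claim 7, and write $\ell=\ell_{h-1}$ and $\ell^-=\ell^-_{h-1}$. We bound the means, over $\varsigma$, of the three quantities in the definition.

For (a), the mean is at most $J_{h-1}\le2C+1$. For (b), the pairs $(\varsigma,\ell)$ and $(\varsigma,\ell^-)$ are the same function of $\omega_h$ and of $\omega_h^-$. So the mean is at most $\xi$, by Claim 4.

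For (c), write $c^-_{t_h}=(p,e)$, $b=B^-_{t_hp}$ and $j=A_{t_h}=\sigma_e(b)$. Let $\hat x^{(e')}$ be the value of $\hat x_h$ at the view obtained from $\omega_h^-$ by changing its last slot to $(p,e')$. The value of $x_h$ at that view is $X_{\sigma_{e'}(b)}(\ell^-)$. Claims 4 and 7 give $\mathbb E|\hat x_h(\omega_h^-)-x_h(\omega_h^-)|\le7\sqrt\xi$. Since $e$ is uniform and independent of the rest of $\omega_h^-$, it follows that

$$\mathbb E\sum_{e'=1}^3\big|\hat x^{(e')}-X_{\sigma_{e'}(b)}(\ell^-)\big|\le21\sqrt\xi .$$

Now $\theta=\theta_{g^-,c^-}$, and the numbers $\hat x^{(e')}$ are exactly those from which its entry $Y_h$ was computed. Define

$$\psi_{j,1}(x)=G_j(x_j,x_{\sigma_2(j)},x_{\sigma_3(j)}),\qquad\psi_{j,2}(x)=\psi_{j,3}(x)=x_j,$$

so that $\frac13\sum_e\psi_{j,e}=\Psi_j$. The Lipschitz property of $G_j$, with an allowance for rounding, gives

$$\mathbb E\big|Y_h-\psi_{j,e}(X(\ell^-))\big|\le22\sqrt\xi .$$

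For a node $i$, let $\chi(\varsigma,i,\lambda)$ be the sign of $X_i(\lambda)-\mathbb E[\Psi_i(X(\ell^-))\mid\varsigma,\ell=\lambda]$. By (5), the variable $\chi(\varsigma,j,\ell)\,(X_j(\ell)-Y_h)$ has mean zero. Hence

$$\mathbb E\Big[\chi(\varsigma,j,\ell)\,\big(X_j(\ell)-\psi_{j,e}(X(\ell^-))\big)\Big]\le22\sqrt\xi . \tag{6}$$

Given $s_{h-1}$, the pairs formed by $A_t$ and the second component of $c^-_t$, for the unused rows $t$, are independent and uniform on $V\times\{1,2,3\}$. By superadditivity,

$$I(\ell^-,\ell\,;\,j,e\mid\varsigma)\le2M/(r-H)\le2\xi^2 .$$

By Pinsker's inequality, replacing $(j,e)$ with an independent uniform pair changes the left side of (6) by at most $2\xi$. After this replacement, the left side is exactly the mean of the quantity in (c). That mean is thus at most $24\sqrt\xi\le\varepsilon/4$.

By Markov's inequality, for some $\varsigma$ all three quantities are at most four times the bounds we have found. □

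### 3.6 The Reduction

*Proof of Theorem 1.* Let $m$ be the number of traders of $\mathcal M$, and let $\zeta=(1-\gamma)/(2m\alpha Q)$. The reduction outputs the Leontief market $\mathcal M'$ with

$$w'_{gv}=\gamma w_{gv}+\frac{1-\gamma}m,\qquad a'_{gv}=a_{gv}+\zeta .$$

Let $\pi$ be the price vector of an $\alpha$-approximate equilibrium of $\mathcal M'$, scaled to have sum 1. Let $\beta'_v$ be the optimal utilities in $\mathcal M'$. Applying (1) to a good in the sector of $v$ gives $\beta'_v\le\alpha Q$. Therefore

$$\pi^Ta'_v=\frac{\pi^Tw'_v}{\beta_v'}\ge\frac{1-\gamma}{m\alpha Q}=2\zeta,\qquad\text{and so}\qquad\pi^Ta_v=\pi^Ta'_v-\zeta\ge\tfrac12\,\pi^Ta'_v>0 .$$

It follows that $\beta_v\le2\beta'_v/\gamma$, and thus $\pi$ satisfies (3). We recover a solution of the circuit in three steps.

1. Compute a rational stationary distribution of the coin, by linear programming.
2. Compute the messages, the labels and all the vectors (5). These are given by conditional expectations over a probability space of polynomial size with rational probabilities.
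3. Search these vectors for an accurate block $X^k(\lambda)$, and round it as in Section 3.2.

Each step takes polynomial time, and the search succeeds by Claims 8 and 2. □

## 4 Generalizations

Strict complementarity is not essential for Theorem 1.

**Theorem 9.** *Given the PCP theorem for PPAD, for every constant $\alpha$ there is a $\sigma_0>0$ with the following property. For every fixed rational $\sigma\in(0,\sigma_0]$, it is PPAD-hard to find an $\alpha$-approximate equilibrium of an exchange market with positive endowments and CES utilities of elasticity $\sigma$.*

*Proof.* Let $n_0$ be the number of goods in a sector, which is a constant. Choose $\sigma_0$ so that $\rho=(\sigma-1)/\sigma\le-\log_2n_0$ for all $\sigma\le\sigma_0$. Give trader $v$ the endowment $w'_v$ and the utility $\big(\sum_g(x_g/a_{gv})^\rho\big)^{1/\rho}$, where the sum runs over her sector. This lies between one half of her Leontief utility in $\mathcal M$ and that utility itself.

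At an $\alpha$-approximate equilibrium we have $\pi^Ta_v>0$, since otherwise $v$ could afford unbounded utility. She can afford the basket $\gamma\beta_va_v$, so her basket satisfies $x_v\ge\gamma\beta_va_v/(2\alpha)$. Feasibility now gives (3), and we conclude as before. □

In the algorithm of [8], the allocation is found first and the prices are derived from it. In the exchange model the allocation alone is already hard to approximate. A feasible allocation is in the *$\alpha$-core* if no nonempty coalition can use its own endowments to give each member more than $\alpha$ times her present utility.

**Theorem 10.** *Given the PCP theorem for PPAD, for every constant $\alpha\geq 1$ it is PPAD-hard to find an allocation in the $\alpha$-core of a Leontief exchange market with positive coefficients and endowments.*

*Proof.* We use replication, in the manner of Debreu and Scarf [10]. We may assume that $\alpha$ is an integer. Build $\mathcal M'$ for the factor $4\alpha$ and $\gamma=1/2$. Replace each trader $v$ by $R$ copies with endowment $w'_v/R$, where $R>16\alpha m$ is even.

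Given an allocation in the $\alpha$-core, let $b_v$ be the total utility of the copies of $v$. Then $\sum_va'_{gv}b_v\le1$ for every $g$, and at least half of the copies of $v$ have utility at most $2b_v/R$.

We claim that some $\pi$ in the simplex satisfies $\pi^Tw'_v\le4\alpha b_v\,\pi^Ta'_v$ for all $v$. Such a $\pi$ can be found by linear programming. With the baskets $b_va'_v$, it forms a $4\alpha$-approximate equilibrium of $\mathcal M'$.

If the claim fails, the minimax theorem gives weights $\lambda_v\ge0$, with maximum $1/2$, such that

$$4\alpha\sum_v\lambda_vb_va'_{gv}\le E_g:=\sum_v\lambda_vw'_{gv}\qquad\text{for all } g.$$

Here $E_g\ge1/(4m)$. Form the coalition of the $\lceil\lambda_vR\rceil$ worst off copies of each $v$. It owns at least $E_g$ of good $g$. To multiply the utilities of its members by $\alpha$, it needs at most

$$\sum_v\Big(\lambda_v+\frac1R\Big)\,2\alpha b_va'_{gv}\le \frac{E_g}2+\frac{2\alpha}R<E_g .$$

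Sharing the surplus of every good makes all the gains strict, a contradiction. □

The factor can also be allowed to grow with the market. Let $\log^{(k)}$ denote the $k$-fold iterated binary logarithm.

**Theorem 11.** *Given the PCP theorem for PPAD, there is a $c>0$ with the following property. If a polynomial time algorithm finds $(\log^{(6)}n)^c$-approximate equilibria of Leontief exchange markets with $n$ goods and positive data, for all large $n$, then every problem in PPAD can be solved in time $s^{O(\log\log\log s)}$ on inputs of size $s$.*

*Proof.* Fix $\gamma=1/2$ and the $\delta$ of the PCP theorem. Say that a quantity has *height $k$* if its $k$-fold logarithm is at most $\alpha^{O(1)}$. The quantities in the construction have the following heights.

| Quantity | Height |
|---|---|
| $K$ | 0 |
| $1/\varepsilon$, $1/\xi$, $M$, $H$, $r$ | 2 |
| $d$ and the number of labels | 3 |
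| the numbers of messages and queries | 4 |
| the number of types | 5 |
| the number of recipes | 6 |

Both directions of the reduction take time polynomial in $(KN)^{rd}$, the number of recipes, and the length of the price vector. Take $\alpha=\lfloor(\log^{(6)}N)^{2c}\rfloor$ with $c$ small enough. Then there are at most $N$ recipes, and $rd\le\log^{(3)}N$. So the market has size $N^{O(\log\log\log N)}$, and $(\log^{(6)}n)^c\le\alpha$ for large $N$. □

## 5 Conclusions

Concave maximization finds the equilibria of Leontief Fisher markets, and approximates those of all concave Fisher markets within a factor of two. Given PCP for PPAD, Section 3 shows that no polynomial time method achieves any constant factor in the exchange model unless PPAD is tractable. This is so even for Leontief markets in which only a small fraction of each good is owned unequally. Section 4 shows that the obstacle remains if a little substitution is allowed, or if prices are dispensed with.

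We have not determined the right growth rate of the factor, and the bound of Theorem 11 is probably far from it. Our construction also relies on goods with many owners. We do not know whether Theorem 1 holds for the markets of [7], in which each trader is the sole owner of one good.
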